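# Inversions versus solves in a long step of the barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one long step of the logarithmic barrier method for a linear program with $m$ inequalities: the penalty parameter is multiplied by $\eta\in(1,2]$, and the Newton decrement must be brought back to at most $0.1$. The constraint matrix is accessible only through weighted least-squares solves, at most $K$ different diagonal weight matrices may be used, and all other computations are free. Put $\Gamma=m(\eta-1)^2$. For large $\Gamma$ and $K\le\log_2\log_2\Gamma-2$, we prove that the worst-case number of solves of the best deterministic method is $\Gamma^{1/(2-2^{-K})}$, up to a factor $O(1)(\ln\Gamma)^{O(2^{-K})}$. The exponents are $2/3,\ 4/7,\ 8/15,\dots$ To manage with $O(\sqrt\Gamma)$ solves, $\log_2\log_2\Gamma\pm O(1)$ weight matrices are necessary and sufficient.

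## Section 0. Introduction

Path-following methods for linear programming use two operations of very different cost. An *inversion* inverts or factorizes a matrix $A^TD^2A$, where $A$ is the constraint matrix and $D$ is diagonal. A *solve* applies such an inverse to a vector.

In Sections 5 and 6 of [NN. 1989], Nesterov and Nemirovsky exchange inversions for solves. Their "multistep" methods multiply the penalty parameter by a factor $\eta$ too large for one Newton step. They then return to the central path by gradient steps preconditioned with an old inverse. The analysis rests on their "main inequality" (Lemma 5.3), which measures the displacement of the path by a quantity of order
$$\Gamma=m(\eta-1)^2 .$$
With one inverse, their Theorems 5.1 and 5.2 amount to $O(\Gamma^4\ln m)$ and $O(\Gamma^2\ln m)$ solves per step. At the other extreme, short steps need $O(\sqrt\Gamma)$ inversions and as many solves.

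We determine how far this exchange can be pushed by deterministic methods that see $A$ only through solves. For $1<\eta\le2$, large $\Gamma$ and $K\le\log_2\log_2\Gamma-2$ inversions, the optimal number of solves is
$$\Gamma^{2^K/(2^{K+1}-1)}$$
up to logarithmic factors. So the exponent $2$ for one inversion can be lowered to $2/3$ and no further, and no fixed number of inversions gives $1/2$. The main part of the result is the lower bound. It allows adaptive choice of the weights, free reuse of old inverses and unlimited side computations.

Both bounds come from one recursion. With $N$ solves available, an inversion reduces an uncertainty $\Delta$ about the new central point to about $\Delta^2/N^2$. The step can be completed with one more inversion once $\Delta$ is below about $N^{3/2}$.

The lower bounds of Todd and Ye [TY. 1996] and of Mut and Terlaky [MT. 2014] count the iterations of particular families of algorithms. They are of order $m^{1/3}$ and $m^{1/2-\varepsilon}$ for a constant reduction of the duality gap or barrier parameter. The work running from [Ka. 1984] through [CLS. 2019] to [LP. 2026] concerns arithmetic cost. The last of these papers is the closest to our Section 3. It also changes the parameter by constant factors, and it recenters by solving a nonlinear fixed-point equation with mirror descent. Inversions and matrix-vector products are counted separately for $\ell_p$ regression in [BCLL. 2018]. Reuse of Hessians and preconditioners is studied in [CG. 2022], [DCJ. 2022], [Vl. 2023] and [PG. 2026]. I know of no earlier determination of the number of solves as a function of $K$.

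Several tools are borrowed. Resisting oracles come from [NYu. 1983], and rounding to a vertex from [BF. 1981]. Splitting points between two hyperbolas is familiar from the theory of Muckenhoupt weights [Va. 2003]. The reflection in Section 3 is that of Peaceman–Rachford splitting [LM. 1979]. Treating a learned part of a matrix exactly and the rest iteratively is used for matrix games in [KOS. 2026]. Exponents of the same form occur in a different problem, that of batched bandits [PRCS. 2016].

Below, $e$ is the vector of ones, $e_i$ are the coordinate vectors and $\|\cdot\|$ is the Euclidean norm. Products, quotients and inequalities of vectors are componentwise. Constants in $O(\ )$ are absolute. T., P., L. and C. stand for Theorem, Proposition, Lemma and Corollary. Each section ends with its proofs.

## Section 1. The problem and the main result

**1.1. The step problem.** Consider a linear program with constraints $f_i(z)\ge0$, $1\le i\le m$, and a bounded feasible set. Let $z_0$ be close to the central path at the value $t_0$ of the penalty parameter. Pass to the variables $x_i=f_i(z)/f_i(z_0)$ and measure the parameter in units of $t_0$. Then $x$ runs through $e+L$, where $L\subset R^m$ is the range of the row-scaled constraint matrix $A$. The penalized objectives become
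$$F_t(x)=t\,c^Tx-\sum_{i=1}^m\ln x_i\quad\text{on}\quad G=\{x\in e+L\mid x>0\}.$$
Their Newton decrement is
$$\lambda(F_t,x)=\min\{\|xs-e\|\mid s\in tc+L^\perp\}.\tag{1.1}$$

*Problem $\mathcal P(m,\eta)$.* The vector $c$ is given, $G$ is bounded, and $\lambda(F_1,e)\le0.1$. Find $x\in G$ with $\lambda(F_\eta,x)\le0.1$.

For $\eta=2$ this is the subproblem of [NN. 1989, Sect. 5.3], for a linear objective at the main stage.

**1.2. Methods.** A *solve* takes a positive diagonal matrix $D$ and a vector $v\in R^m$ and returns
$$P_Dv=\operatorname{argmin}\{\|D(u-v)\|\mid u\in L\}=A(A^TD^2A)^{-1}A^TD^2v .$$
The answer $u$ is characterized by
$$u\in L,\qquad D^2(v-u)\in L^\perp.\tag{1.2}$$

**Definition 1.1.** A *$(K,N)$-method* is a deterministic procedure that knows $m,\eta,c$ and $\dim L$, and otherwise learns about $L$ only through solves. It makes at most $N$ solves, in which at most $K$ different matrices $D$ occur, in any order. Each query may depend arbitrarily on the previous answers. We denote by $\mathcal N(m,\eta,K)$ the least $N$ for which some $(K,N)$-method solves all instances of $\mathcal P(m,\eta)$.

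**Comments.** A Newton step is one solve, and so is a gradient step preconditioned by $A^TD^2A$.

Karmarkar's rank-one corrections are also covered, at the price of one solve each. Indeed, let $D'$ differ from $D$ only on an index set $I$. By (1.2), $u=P_{D'}v$ if and only if $u=P_D(v+\zeta)$ with $\zeta=(D^{-2}D'^2-\mathrm{Id})(v-u)$. Since $\zeta$ is supported on $I$, this linear equation for $u$ is explicit once $P_Dv$ and $P_De_i$, $i\in I$, are known.

**1.3. Main result.**

**Theorem 1.1.** There are absolute constants $c_1,C_1,\Gamma_1>0$ with the following property. Let
$$1<\eta\le2,\qquad\Gamma=m(\eta-1)^2\ge\Gamma_1,\qquad1\le K\le\log_2\log_2\Gamma-2,$$
and put $\kappa=1/(2^{K+1}-1)$. Then
$$c_1\sqrt\Gamma\left(\frac{\sqrt\Gamma}{\ln^2\Gamma}\right)^{\kappa}\le\mathcal N(m,\eta,K)\le C_1\sqrt\Gamma\left(\sqrt\Gamma\,\ln\Gamma\right)^{\kappa}.\tag{1.3}$$
The lower bound holds already for instances with $\dim L=\lfloor m/2\rfloor$ and $c=e$, in which the starting point is exactly central.

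The lower bound is proved in Section 2 and the upper bound in Section 3.

**Corollary 1.1.** Let $1<\eta\le2$ and $\Gamma\ge\Gamma_1$.

(i) If $K\ge\lfloor\log_2\log_2\Gamma\rfloor-2$, then $\mathcal N(m,\eta,K)=O(\sqrt\Gamma)$.

(ii) If $\mathcal N(m,\eta,K)\le B\sqrt\Gamma$ with $B\ge2$, then $K\ge\log_2\log_2\Gamma-\log_2\log_2B-O(1)$.

**1.4. Proof of Corollary 1.1.** We may assume that $c_1\le1$ and $\Gamma_1$ is large.

For $K=\lfloor\log_2\log_2\Gamma\rfloor-2$ we have $\kappa\le8/\log_2\Gamma$, so $(\sqrt\Gamma\ln\Gamma)^\kappa\le\Gamma^\kappa\le2^8$. As $\mathcal N$ does not increase with $K$, this proves (i).

In (ii) we may assume that $K$ is in the range of T.1.1. Then (1.3) gives $\Gamma^{\kappa/4}\le B/c_1$, whence $2^{K+1}\ge\log_2\Gamma/(4\log_2(B/c_1))$. ■

## Section 2. The lower bound

In this section $c=e$ and $1<\eta\le2$, and $N\ge1$ is a fixed integer with $m\ge2N+3$.

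**2.1. Positions and certificates.** By (1.2), a solve reveals one vector of $L$ and one vector of $L^\perp$. Accordingly, a *position* is a pair $(U,W)$ of mutually orthogonal subspaces of $R^m$. A subspace $L$ is *consistent* with it if $U\subset L\subset W^\perp$. The position is *small* if $\dim U\le N$ and $\dim W\le N+1$.

**Definition 2.1.** A *certificate* for $(U,W)$ is a pair of positive vectors $(x,s)$ such that
$$x-e\perp W,\qquad s-\eta e\perp U,\tag{2.1}$$
$$xs\ge e,\tag{2.2}$$
$$\eta\,e^Tx+e^Ts=(1+\eta)m-N.\tag{2.3}$$
Its *discrepancy* is $g=(x-e)^T(s-\eta e)$.

By (2.3),
$$g=N+\sum_i(x_is_i-1).\tag{2.4}$$

A certificate shows that the method has not finished.

**Lemma 2.1.** Suppose that a small position has a certificate. Then for every $\bar x\in R^m$ there is a consistent $L$ of dimension $\lfloor m/2\rfloor$ for which either $\bar x\notin G$ or $F_\eta(\bar x)-\inf_GF_\eta\ge N$.

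**2.2. Answering a query.** The next lemma keeps (2.1) valid through a query. It requires two perturbations whose product, measured in the metric of the query, outweighs the discrepancy.

**Lemma 2.2.** Let $(U,W)$ be a position, $b\perp W$, $a\perp U$ and $g=a^Tb>0$. For a query $(D,v)$ put
$$Z=DU+D^{-1}W+\operatorname{span}\{Dv,\,Db,\,D^{-1}a\}.$$
Let $\xi,\zeta$ have disjoint supports and satisfy
$$D\xi\perp Z,\qquad D^{-1}\zeta\perp Z,\qquad\|D\xi\|\,\|D^{-1}\zeta\|\ge2g.\tag{2.5}$$
Then there is a vector $u$ such that
$$U^+=U+\operatorname{span}\{u\},\qquad W^+=W+\operatorname{span}\{D^2(v-u)\}$$
form a position with $b+\xi\perp W^+$ and $a+\zeta\perp U^+$.

**2.3. Concentrating a reserve.** Large perturbations are possible in the coordinates where $x_i$ or $s_i$ is large. We create such coordinates only after seeing $D$, from a reserve of coordinates with $x_is_i>1$. Doing so also removes almost all of the reserve's contribution to (2.4).

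**Lemma 2.3.** For each integer $r\ge1$ there are numbers $\sigma(r)\in(1,\sqrt3\,]$ and $\rho(r)\ge2^r/3$ with the following property. Let $(x,s)$ be a certificate for a small position, and let $x_i=s_i=\sigma(r)$ on a set $I$ of $12N2^r$ indices. Then $(x,s)$ can be changed on $I$ alone into a certificate for the same position such that:

(i) $(x_i,s_i)=(\rho(r),\,2/\rho(r))$ on a subset of $I$ with between $8N$ and $12N$ elements;

(ii) on the rest of $I$ we have $x_is_i\le6r$, and $x_is_i=1$ with at most $4Nr$ exceptions.

The same is true with $(2/\rho(r),\,\rho(r))$ in (i).

**2.4. The resisting oracle** keeps one reserve for each of the $K$ matrices. The large coordinates created from the $k$-th reserve have to outweigh the discrepancy of the reserves not yet used. This leads to the middle condition in (2.6).

**Theorem 2.1.** Let integers $r_1>\dots>r_{K+1}\ge1$ satisfy
$$N2^{r_1}\le2^{-11}\Gamma,\qquad4^{r_k}\ge2^{16}N2^{r_{k+1}}\ \ (1\le k\le K),\qquad2^{r_{K+1}}\ge Kr_1^2.\tag{2.6}$$
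Then for every $(K,N)$-method there is an instance of $\mathcal P(m,\eta)$, with $c=e$ and $\dim L=\lfloor m/2\rfloor$, on which the output $\bar x$ either lies outside $G$ or satisfies $F_\eta(\bar x)-\min_GF_\eta\ge N$.

A point with decrement at most $0.1$ has error less than $1$ [NN. 1989, Theorem 1.3(iii)]. So (2.6) implies $\mathcal N(m,\eta,K)>N$.

### 2.5. Proofs of the results

**2.5.1. Lemma 2.1.** We have $\dim U<\lfloor m/2\rfloor<\dim W^\perp$. If $\bar x-e\notin U$, take a consistent $L$ of dimension $\lfloor m/2\rfloor$ that does not contain $\bar x-e$.

Now let $\bar x-e\in U$. We may assume that $\bar x>0$. Take a consistent $L$ of dimension $\lfloor m/2\rfloor$ that contains $x-e$, so that $x\in G$. By (2.1), $(s-\eta e)^T(\bar x-e)=0$. Therefore
$$F_\eta(\bar x)=\sum_i(s_i\bar x_i-\ln\bar x_i)-e^Ts+\eta m\ \ge\ \sum_i\ln s_i-e^Ts+(1+\eta)m .$$
Subtracting $F_\eta(x)$ and using (2.3) and (2.2), we obtain
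$$F_\eta(\bar x)-F_\eta(x)\ge N+\sum_i\ln(x_is_i)\ge N.\qquad■$$

**2.5.2. Lemma 2.2.** Multiply $U,v,b,\xi$ by $D$ and $W,a,\zeta$ by $D^{-1}$. This reduces the statement to the case $D=\mathrm{Id}$.

The vectors $\xi$ and $\zeta$ are orthogonal. As $z$ runs over the unit circle in their span, $(\xi^Tz)(\zeta^Tz)$ takes every value of modulus at most $\|\xi\|\|\zeta\|/2$. By (2.5) we can choose $z$ for which it equals $-g$.

The projections of $b+\xi$ and $a+\zeta$ onto $Z'=Z+\operatorname{span}\{z\}$ are
$$b'=b+(\xi^Tz)z,\qquad a'=a+(\zeta^Tz)z .$$
Since $z\perp Z$, we have $b'\perp W$, $a'\perp U$ and $a'^Tb'=g-g=0$. Thus $U+\operatorname{span}\{b'\}$ is orthogonal to $W+\operatorname{span}\{a'\}$.

Let $u$ be the projection of $v$ onto $U+\operatorname{span}\{b'\}$, and put $w=v-u$. Then $u$ is orthogonal to $W$, $a'$ and $w$, while $w$ is orthogonal to $U$ and $b'$. Hence $U^+\perp W^+$. Both $u$ and $w$ lie in $Z'$, so
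$$u^T(a+\zeta)=u^Ta'=0,\qquad w^T(b+\xi)=w^Tb'=0 .$$
Finally, $\xi\perp W$ and $\zeta\perp U$, because both vectors are orthogonal to $Z$. ■

**2.5.3. Lemma 2.3.**

$1^0$. For $0\le l<r$ put $h_l=\max\{1,2^l/r\}$ and $\chi_l=(h_l,1/h_l)$. Define points $\pi_l=(\pi_l',\pi_l'')$ of the plane by
$$\pi_r=(2^r,2^{1-r}),\qquad\pi_l=\tfrac12(\chi_l+\pi_{l+1}).$$
Then
$$2^{-l}\pi'_l=1+\sum_{j=l}^{r-1}2^{-j-1}h_j\in[1,3].$$
Since $1/h_l\le r2^{-l}$, downward induction gives $\pi''_l\le2r2^{-l}$. Hence, on the segment $[\chi_l,\pi_{l+1}]$, the first coordinate is at most $6\cdot2^l$ and the second is at most $r2^{-l}$. Their product is at most $6r$. It is at least $1$, because the set $\{(p,q)>0\mid pq\ge1\}$ is convex.

We also have $1/2\le\pi_0''\le1$. Moreover $\pi_0'\pi_0''>1$, since $\pi_r$ is an interior point of that convex set and enters $\pi_0$ with positive weight.

Apply to all these points the map $(p,q)\mapsto(p/\mu,\mu q)$, where $\mu=(\pi_0'/\pi_0'')^{1/2}\le3$, and keep the notation. The map preserves products and midpoints. Now $\pi_0=(\sigma,\sigma)$ with $1<\sigma\le\sqrt3$, and $\pi_r=(\rho,2/\rho)$ with $\rho\ge2^r/3$. These are $\sigma(r)$ and $\rho(r)$.

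$2^0$. Put $I_0=I$, and suppose that $(x_i,s_i)=\pi_l$ on a set $I_l$, where $l<r$. Consider the polytope of vectors $\theta$ supported on $I_l$ with
$$|\theta_i|\le1,\qquad\theta\perp U+W+\operatorname{span}\{e\}.$$
It is nonempty and symmetric, and it is defined by at most $2N+2\le4N$ equations. Let $\theta$ be a vertex. At most $4N$ of its entries on $I_l$ differ from $\pm1$.

Changing the sign of $\theta$ if necessary, we may assume that $I_{l+1}=\{i\mid\theta_i=1\}$ has at least $(|I_l|-4N)/2$ elements. It has at most $|I_l|/2$ elements, because $e^T\theta=0$.

For $i\in I_l$ replace $(x_i,s_i)$ by $\pi_l+\theta_i(\pi_{l+1}-\pi_l)$, which lies on $[\chi_l,\pi_{l+1}]$. Both $x$ and $s$ change by multiples of $\theta$, so (2.1) and (2.3) are preserved. Condition (2.2) holds by $1^0$. The indices with $\theta_i=-1$ land at $\chi_l$, where the product is $1$.

After $r$ such steps,
$$|I_r|+4N\ge2^{-r}|I_0|=12N,\qquad|I_r|\le12N .$$
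Each step leaves at most $4N$ exceptional indices. This proves (i) and (ii). For the last assertion, interchange the two coordinates of all the points $\pi_l,\chi_l$. ■

**2.5.4. Theorem 2.1.** We answer the queries while maintaining a position and a certificate for it. Write $\rho_k=\rho(r_k)$.

$1^0$. *Initialization.* Choose disjoint sets $J_1,\dots,J_K$ with $|J_k|=24N2^{r_k}$, and put $x_i=s_i=\sigma(r_k)$ on $J_k$. Their total size $M$ is at most $48N2^{r_1}$. By (2.6),
$$4M+N\le\Gamma/6\le m(\sqrt\eta-1)^2 .\tag{1}$$
In particular $M<m$. On the remaining indices put $x_i=\beta$ and $s_i=1/\beta$.

An index of a set $J_k$ contributes at most $6$ to the left side of (2.3). For $\beta=\eta^{-1/2}$ every other index contributes $2\sqrt\eta\ge2$. The left side is then at most $2\sqrt\eta\,m+4M$, which by (1) does not exceed the right side. It tends to infinity as $\beta\to0$. Hence (2.3) holds for some $\beta\le\eta^{-1/2}<1$.

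The vector $x-e$ has entries of both signs, so it is orthogonal to some $w_0>0$. We start from $U=\{0\}$, $W=\operatorname{span}\{w_0\}$, for which $(x,s)$ is a certificate. Each solve will raise $\dim U$ and $\dim W$ by at most one, so the position stays small. Every consistent $L$ defines an instance of $\mathcal P(m,\eta)$: the set $G$ is bounded because $w_0\perp L$, and $\lambda(F_1,e)=0$.

$2^0$. *A new matrix.* Suppose that the $k$-th distinct matrix $D_k=\operatorname{diag}(d)$ appears. Before answering, split $J_k$ into equal halves $J_k^+,J_k^-$ with
$$\min_{i\in J_k^+}d_i\ge\max_{i\in J_k^-}d_i .\tag{2}$$
Apply L.2.3 to $J_k^+$, and its mirror version to $J_k^-$. We obtain sets $X_k\subset J_k^+$ and $S_k\subset J_k^-$, of $8N$ indices each, with
$$(x_i,s_i)=(\rho_k,2/\rho_k)\ \text{ on }X_k,\qquad(x_i,s_i)=(2/\rho_k,\rho_k)\ \text{ on }S_k .$$
From then on, the only entries on $J_k$ that change are $x_i$ for $i\in X_k$ and $s_i$ for $i\in S_k$. They will stay in $[\rho_k/2,3\rho_k/2]$, so that $1\le x_is_i\le3$ at these indices.

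Let $k$ matrices have appeared. A used set $J_j$ contributes to (2.4) at most
$$2\,(12N\cdot2+4Nr_j\cdot6r_j)\le96Nr_1^2 .$$
An unused set $J_j$ contributes at most $48N2^{r_j}$, and the other indices contribute nothing. By (2.6),
$$g\le N+96NKr_1^2+96N2^{r_{k+1}}\le200N2^{r_{k+1}}.\tag{3}$$

$3^0$. *A solve.* Let the query be $(D_j,v)$ with $j\le k$. Form the space $Z$ of L.2.2 with $b=x-e$ and $a=s-\eta e$. At most $N-1$ queries have been answered, so $\dim Z\le2N+2$.

Let $\bar\xi$ be the vector equal to $x_i-\rho_j$ on $X_j$ and to zero elsewhere. We choose $\xi$ supported on $\{i\in X_j\mid|\bar\xi_i|\le\rho_j/4\}$ and satisfying
$$D_j\xi\perp Z,\qquad\xi\perp e,\qquad\xi\perp\bar\xi,\qquad\|\xi\|=\rho_j/4 .\tag{4}$$
Such a vector exists. Indeed, $\bar\xi$ is the sum of the vectors $\xi$ chosen at earlier solves with $D_j$, so (4) gives $\|\bar\xi\|^2\le N\rho_j^2/16$. Hence at least $7N$ indices of $X_j$ are available, whereas (4) contains at most $2N+4\le6N$ homogeneous equations. By the choice of the support, $|\bar\xi_i+\xi_i|\le\rho_j/2$ for all $i$.

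Choose $\zeta$ supported in $S_j$ in the same way, with $s$ and $D_j^{-1}$ in place of $x$ and $D_j$. By (2), (2.6) and (3),
$$\|D_j\xi\|\,\|D_j^{-1}\zeta\|\ge\frac{\rho_j^2}{16}\ge\frac{4^{r_k}}{144}\ge400N2^{r_{k+1}}\ge2g .$$
So L.2.2 applies. We return its vector $u$, pass to $(U^+,W^+)$, and replace $(x,s)$ by $(x+\xi,s+\zeta)$. Condition (2.1) holds by the lemma. Condition (2.2) holds because the changed entries stay in $[\rho_j/2,3\rho_j/2]$. Condition (2.3) holds because $e^T\xi=e^T\zeta=0$.

$4^0$. When the method outputs $\bar x$, choose $L$ by L.2.1. By (1.2), all our answers are the true ones for this $L$. The method is deterministic, so on this instance it makes the same queries and outputs $\bar x$. ■

**2.5.5. The lower bound in Theorem 1.1.** Put $H=K\log_2^2\Gamma$ and
$$N=\left\lfloor2^{-20}\left(\Gamma^{2^K}/H\right)^\kappa\right\rfloor=\left\lfloor2^{-20}\sqrt\Gamma\,\left(\sqrt\Gamma/H\right)^\kappa\right\rfloor .$$
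For large $\Gamma$ we have $N\ge2^{-21}\sqrt\Gamma$ and $2N+3\le\Gamma\le m$.

Let $\ell$ be the integer with $2^{16}N\le2^\ell<2^{17}N$. Let $j$ be the least positive integer with $2^{-j}\le2^{-28}\Gamma/N^2$. Set
$$r_k=\ell-2^{k-1}j,\qquad1\le k\le K+1 .$$
Then $N2^{r_1}\le2^{-11}\Gamma$ and $2r_k-r_{k+1}=\ell$, which gives the first two conditions of (2.6). Since $r_1\le\log_2\Gamma$, it remains to check that $2^{r_{K+1}}\ge H$.

If $j=1$, then $2^K\le\frac14\log_2\Gamma$ gives $2^{r_{K+1}}\ge N\Gamma^{-1/4}$. This is at least $H$ for large $\Gamma$.

If $j>1$, then $2^{-j}>2^{-29}\Gamma/N^2$. Using $1/\kappa\ge\frac32\cdot2^K$, we get
$$2^{r_{K+1}}\ge N\left(2^{-29}\Gamma/N^2\right)^{2^K}=2^{-29\cdot2^K}\,\Gamma^{2^K}N^{-1/\kappa}\ge2^{20/\kappa-29\cdot2^K}H\ge H .$$

By T.2.1, $\mathcal N(m,\eta,K)>N$. Since $K^\kappa\le2$, this is the lower bound in (1.3). ■

## Section 3. The matching method

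In this section the assumptions of T.1.1 hold, and $x^*$ is the minimizer of $F_\eta$ on $G$. Thus $1/x^*\in\eta c+L^\perp$.

**3.1. A divergence.** For positive vectors put
$$\delta(x,x')=\sum_i\delta_i,\qquad\delta_i=\frac{x_i}{x_i'}+\frac{x_i'}{x_i}-2 .$$
This is the sum that occurs in [NN. 1989, Lemma 5.3]. Solving a quadratic equation gives
$$\max\left\{\frac{x_i}{x_i'},\frac{x_i'}{x_i}\right\}-1\le\sqrt{\delta_i}+\delta_i,\qquad\text{whence}\qquad\|x/x'-e\|\le\sqrt\delta+\delta.\tag{3.1}$$
The following statement is a variant of their lemma.

**Lemma 3.1.** $\delta(\eta^{-1/2}e,x^*)\le\Gamma$.

**3.2. A fixed-point equation.** A *stage* starts from an estimate $d>0$ of $x^*$, not necessarily feasible, and uses the single matrix $D=\operatorname{diag}(1/d)$.

Within a stage we work in the variables $x/d$, and keep the symbols $x^*$ and $L$ for the rescaled objects. This does not change $\delta$. The estimate becomes $e$, and a solve gives the orthoprojector $P$ onto $L$. Hence it also gives the isometry $R=2P-\mathrm{Id}$. We have
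$$x^*\in x^0+L,\qquad1/x^*\in s^0+L^\perp,\qquad\text{where }x^0=1/d,\quad s^0=\eta cd .$$

For $x>0$ put
$$q(x)=x-1/x,\qquad y(x)=x+1/x-2e\ge0,$$
and write $q^*,y^*$ for the values at $x^*$. The two inclusions above imply
$$q^*=Ry^*+q^0,\qquad q^0=R(2e-x^0-s^0)+x^0-s^0.\tag{3.2}$$
The vector $q^0$ costs one solve. Direct computation gives
$$\|y^*\|_1=\delta(e,x^*),\qquad4\delta(x,x')=\|q(x)-q(x')\|^2-\|y(x)-y(x')\|^2.\tag{3.3}$$

**3.3. The basic procedure** $\mathcal S(w^0,I_0,h,T)$ is defined by a vector $w^0$, an index set $I_0$, a step size $h>0$ and a positive integer $T$. It treats the coordinates of a growing set $I$ exactly and estimates the other coordinates of $y^*$.

*Initialization.* Set $z=0$ and $I=I_0$.

*The $t$-th step, $1\le t\le T$.*

a) Put $w=w^0+hz$. Find $x=x^t>0$ such that
$$q(x)=R\tilde y+q^0,\qquad\tilde y_i=\begin{cases}y_i(x),&i\in I,\\ w_i,&i\notin I.\end{cases}\tag{3.4}$$

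b) Put $r=y(x)-\tilde y$. If $r=0$, output $x$ and stop. Otherwise add $r/\|r\|$ to $z$, and add to $I$ all indices with $|z_i|\ge1$.

*Output.* The componentwise geometric mean $\bar x$ of $x^1,\dots,x^T$.

If the columns $Re_i$, $i\in I$, are stored, then one solve makes (3.4) explicit. Its rows in $I$ form a closed system with $|I|$ unknowns, and the other entries of $x$ are read off from the solution.

**Lemma 3.2.** Equation (3.4) has a unique solution. Suppose that $v=(y^*-w^0)/h$ satisfies
$$\sum_{i\notin I_0}\min\{|v_i|,v_i^2\}\le T.\tag{3.5}$$
Then the output $\bar x$ satisfies $\delta(\bar x,x^*)\le2h^2$. Apart from $q^0$ and the columns $Re_i$, $i\in I_0$, the procedure uses at most $11T$ solves.

**3.4. The method.** The procedure can be used for two kinds of stages.

**Proposition 3.1.** Let an estimate $d$ with $\delta(d,x^*)\le\Delta$ be known, where $0<\Delta\le\Gamma$. With one matrix $D$ we can do either of the following.

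(i) For any integer $T\ge1$, find $d'$ with $\delta(d',x^*)\le2\Delta^2/T^2$, using at most $12T$ solves.

(ii) Solve $\mathcal P(m,\eta)$, using $O(\Delta^{2/3}\ln^{1/3}\Gamma+\ln\Gamma)$ solves.

Put $M=(\Gamma^{2^K}\ln\Gamma)^\kappa=\sqrt\Gamma(\sqrt\Gamma\ln\Gamma)^\kappa$. The method starts from $d=\eta^{-1/2}e$. It performs $K-1$ stages of type (i), the $k$-th with $T_k=\lceil2^{3-k}M\rceil$, and then one stage of type (ii).

**Theorem 3.1.** This method solves $\mathcal P(m,\eta)$ with at most $K$ matrices and $O(M)$ solves.

This is the upper bound in (1.3).

### 3.5. Proofs of the results

**3.5.1. Lemma 3.1.** By (1.1) there is $\varepsilon$ with $\|\varepsilon\|\le0.1$ and $e+\varepsilon\in c+L^\perp$. Hence
$$(x^*-e)^T\big(1/x^*-\eta(e+\varepsilon)\big)=0 .$$
With $p=\sqrt\eta\,x^*$ and $\delta=\delta(e,p)=\delta(\eta^{-1/2}e,x^*)$, this reads
$$\delta=m(\sqrt\eta-1)^2/\sqrt\eta+\varepsilon^T(\sqrt\eta\,e-p).$$
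Using $\sqrt\eta-1\le(\eta-1)/2$ and (3.1), we obtain
$$\delta\le\Gamma/4+0.1\,(\sqrt\Gamma/2+\sqrt\delta+\delta).$$
Since $\Gamma\ge1$, we have $\sqrt\Gamma\le\Gamma$ and $\sqrt\delta\le(\Gamma+\delta)/2$. Thus $0.85\,\delta\le0.35\,\Gamma$. ■

**3.5.2. Lemma 3.2.**

$1^0$. The map $x\mapsto q(x)$ is a bijection from the positive orthant onto $R^m$. Also $y_i=(q_i^2+4)^{1/2}-2$ is a 1-Lipschitz function of $q_i$. So for $0<\theta<1$ the map
$$q\mapsto q^*+\theta R(\tilde y-y^*)$$
is a contraction. At its fixed point, (3.3) gives
$$4\delta(x,x^*)\le\|\tilde y-y^*\|^2-\|y(x)-y^*\|^2\le\|w-y^*\|^2 .$$
The fixed points therefore stay in a compact set. By (3.2), any limit point as $\theta\to1$ solves (3.4).

For two solutions $x,x'$ of (3.4) we have
$$4\delta(x,x')=\|\tilde y-\tilde y'\|^2-\|y(x)-y(x')\|^2\le0,$$
so they coincide.

$2^0$. At any step, $r$ vanishes on $I$. By (3.2)–(3.4),
$$4\delta(x,x^*)=\|\tilde y-y^*\|^2-\|\tilde y+r-y^*\|^2=2r^T(y^*-w)-\|r\|^2 .$$
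If $r=0$, then $x=x^*$. Otherwise put $\varphi=r/\|r\|$. Since $4\delta+\|r\|^2\ge4\sqrt\delta\,\|r\|$, we get
$$4\sqrt{\delta(x,x^*)}\le2\varphi^T(y^*-w)=h\,(2\varphi^Tv-2\varphi^Tz),$$
where $z$ is the value before the update. Now $2\varphi^Tz=\|z+\varphi\|^2-\|z\|^2-1$. Summing over the first $t$ steps gives
$$4\sum_{\tau\le t}\sqrt{\delta(x^\tau,x^*)}\le h\,\big(2z^Tv-\|z\|^2+t\big),\tag{1}$$
where $z$ now denotes the value after step $t$.

$3^0$. An entry $z_i$ changes by at most $1$ in a step, and it stops changing when $i$ enters $I$. Hence $|z_i|\le2$ for all $i$, and $z$ vanishes on $I_0$.

If $|v_i|\ge1$, then $2z_iv_i\le4|v_i|$. For the other indices we use $2z_iv_i\le2v_i^2+z_i^2/2$. By (3.5), $2z^Tv\le4T+\|z\|^2/2$, and (1) gives
$$4\sum_{\tau\le t}\sqrt{\delta(x^\tau,x^*)}\le h\,\big(5T-\|z\|^2/2\big).\tag{2}$$
In particular $\|z\|^2\le10T$. Every index added to $I$ has $|z_i|\ge1$, so at most $10T$ indices are added. Each costs one solve, and so does each step.

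Finally, $\sqrt{\delta(x,x^*)}$ is the Euclidean norm of the vector with entries $2|\sinh\frac12(\ln x_i-\ln x_i^*)|$. These are nonnegative convex functions of $\ln x$, so $\sqrt{\delta(x,x^*)}$ is convex in $\ln x$. By (2), $\sqrt{\delta(\bar x,x^*)}\le5h/4$. ■

**3.5.3. Proposition 3.1.**

(i) Run $\mathcal S(0,\emptyset,\Delta/T,T)$. Condition (3.5) follows from $\|y^*\|_1\le\Delta$.

(ii) Put $\rho=8+(\Delta/\ln\Gamma)^{1/3}$. The scaling is kept fixed throughout the stage.

$1^0$. Part (i) with $T=\lceil2\Delta/\rho\rceil$ gives a point $\bar x$ with $\delta(\bar x,x^*)\le\rho^2$.

$2^0$. Suppose we have $\bar x$ with $\delta(\bar x,x^*)=\sum_i\delta_i\le E$, where $E\le\rho^2$ is known. Run $\mathcal S$ with
$$w^0=y(\bar x),\qquad I_0=\{i\mid\bar x_i+1/\bar x_i>\rho\},\qquad h=\sqrt E/2,\qquad T=\lceil16\rho^2\rceil .$$
For $i\notin I_0$, (3.1) gives $|v_i|\le2\rho(\sqrt{\delta_i}+\delta_i)/\sqrt E$. If $\delta_i\le1$, then $v_i^2\le16\rho^2\delta_i/E$. If $\delta_i>1$, then $|v_i|\le4\rho\delta_i/\sqrt E\le4\rho^2\delta_i/E$. So (3.5) holds, and the run replaces $E$ by $E/2$.

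It remains to count the columns $Re_i$, $i\in I_0$. If $i\in I_0$ and $\delta_i\le1/2$, then $\bar x_i/x_i^*\in[1/2,2]$, so $y_i^*>\rho/2-2\ge\rho/4$. There are at most $4\Delta/\rho$ indices with $y_i^*>\rho/4$. They are the same in all runs, and no column is computed twice. At most $2E\le2\rho^2$ indices have $\delta_i>1/2$. Thus the runs cost $O(\rho^2)$ solves each, plus $4\Delta/\rho$ in total.

$3^0$. After $O(\ln\Gamma)$ runs we have $E\le10^{-3}(\Gamma+2)^{-4}$. One more solve gives
$$x=x^0+P(\bar x-x^0)\in x^0+L,\qquad\|x-x^*\|\le\|\bar x-x^*\| .$$
Since $\|y^*\|_1\le\Gamma$, all $x_i^*$ lie in $[(\Gamma+2)^{-1},\Gamma+2]$. By (3.1),
$$\|x/x^*-e\|\le(\Gamma+2)^2\|\bar x/x^*-e\|\le2(\Gamma+2)^2\sqrt E\le0.1 .$$
Hence $x>0$. In the original variables, (1.1) with $s=1/x^*$ gives $\lambda(F_\eta,x)\le0.1$. The total number of solves is $O(\Delta/\rho+\rho^2\ln\Gamma)$, which is the asserted bound. ■

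**3.5.4. Theorem 3.1.** Put
$$\Delta_k=4^{-k}M^2\,(\Gamma/M^2)^{2^k}.$$
Then $\Delta_0=\Gamma$ and $2\Delta_{k-1}^2/T_k^2\le\Delta_k$. Also $\Delta_k\le\Gamma$, because $M^2\ge\Gamma$. By L.3.1 and P.3.1(i), the estimate after $k$ stages satisfies $\delta(d,x^*)\le\Delta_k$. The first $K-1$ stages use at most $96M+12K=O(M)$ solves.

By the definition of $M$,
$$\Delta_{K-1}^2\ln\Gamma\le M^{4-2^{K+1}}\,\Gamma^{2^K}\ln\Gamma=M^3 .$$
So, by P.3.1(ii), the last stage uses $O(M+\ln\Gamma)=O(M)$ solves. ■

## Section 4. Concluding remarks

The multistep methods of [NN. 1989] return to the central path after each change of the inverse. Even with the optimal one-inversion routine, this scheme gives about $m^{2/3}K^{-1/3}$ solves for doubling the parameter in $K$ equal substeps. That reaches $\sqrt m$ only when $K$ is about $\sqrt m$. The method of Section 3 aims every inversion at the final point and needs only $\log_2\log_2m+O(1)$ of them.

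Three limitations remain. The two sides of (1.3) differ by a factor $O(\ln^{3\kappa}\Gamma)$, which is bounded for $K\ge\log_2\ln\ln\Gamma$ but not for fixed $K$. The lower bound is proved only for deterministic methods. The upper bound counts only inversions and solves and takes the small systems (3.4) as solved exactly, so it is not a bound on running time.
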